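\documentclass[12pt]{article}
\usepackage[square]{natbib}
\usepackage{amsmath,amssymb,amsthm,bm,fullpage}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A\arabic{lemma}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\expit}{\operatorname{expit}}
\newcommand{\logit}{\operatorname{logit}}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\RSS}{\operatorname{RSS}}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathsf F}
\newcommand{\wh}[1]{\widehat{\bm{#1}}}
\newcommand{\wt}[1]{\widetilde{\bm{#1}}}

\begin{document}

\title{A short proof of the asymptotic theory for linear regression with probabilistic networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In regression with a probabilistic network, both the peer weights and some of the covariates are estimated from an observed graph. Zhang, Ye and Huang proved recovery rates for a sparse logistic latent space model with growing node heterogeneity, and used them to obtain the convergence rate and joint normal limit of a plug-in regression estimator. We give a short, self-contained proof of both results, with the same assumptions, estimators and rates. The network analysis rests on one first-order inequality per node. The sum of these inequalities gives the mean-square rate, and a truncation argument applied to the individual inequalities gives the uniform rate. The response estimator is then compared directly with least squares, which yields an explicit linear expansion. The proof uses four lemmas. Its only input beyond textbook facts is a standard bound on the norm of a random matrix.
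\end{abstract}

\noindent\textbf{Keywords:} Latent space model, least squares, peer effect, truncation

\section{Introduction}

A response measured on the nodes of a network may depend on the responses of other nodes and on the position of its own node in the network. Spatial autoregressions describe the first kind of dependence \citep{lee2004}, and regressions with network cohesion describe the second \citep{li2019,le2022}. \citet{zhang2026} combine the two. They fit a logistic latent space model \citep{hoff2002,ma2020} to the graph, and insert the fitted connection probabilities and latent positions into a Gaussian quasi-likelihood. Their main theorem gives the rate and the studentized normal limit of the resulting estimator. It depends on a companion theorem on network recovery.

The original proof, which is the only one we know, passes through fifteen lemmas. Its length has two sources. The first is the network likelihood. The parameters are restricted to a subspace on which they are identified, and the inverse of a random integrated Hessian is bounded in a block norm, uniformly over a neighborhood. Brouwer's theorem then produces a root of the score, and a further expansion controls the fourth moments of its nodewise errors. The second source is the response score. Its analysis uses uniform convergence of the profile criterion with two derivatives, a Lipschitz bound on the Jacobian, and a second-order expansion in the network parameters.

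Related results do not cover these theorems. \citet{li2023} prove uniform consistency in latent space models by adding an identification penalty to the likelihood, as \citet{wang2022} did for factor models, and inverting the adjusted Hessian. \citet{tian2026} introduce a penalty suited to Procrustes alignment. Both network papers take the node effects to be bounded, apart from a common sparsity offset in the former. Rowwise bounds in related low-rank models have also been obtained by leave-one-out constructions \citep{cui2026,huang2026}. \citet{hayes2026} estimate peer effects from a spectral embedding when the expected adjacency matrix itself has low rank.

We prove both theorems of \citet{zhang2026} in full, without invoking any of their lemmas. Three changes shorten the argument. First, we maximize a penalized likelihood over a product of balls, one for each node. Shrinking the error of a single node is then always feasible, which gives one scalar inequality per node. Both recovery rates and the existence of a local maximizer follow from these inequalities. No random Hessian is inverted in this step, and no fixed-point theorem or leave-one-out estimator is needed. Second, we bound weighted averages of the network error by pairing the sum of the Taylor remainders with a maximum norm. This removes the fourth-moment analysis. Third, we show that the quasi-likelihood estimator is close to least squares by comparing its criterion at two grid points. The effect of network estimation is then confined to a few cross products, and the response score is never differentiated in the network parameters.

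Several ingredients come from earlier work. The penalty is, up to scaling, that of \citet{tian2026}. The truncation step is a finite, discrete version of the level-set method of \citet{degiorgi1957} and \citet{stampacchia1965}. The validity of least squares under uniformly small spatial weights is due to \citet{lee2002}, and \citet{hayes2026} also compare feasible and oracle least squares. From \citet{zhang2026} we retain, and prove again, the noise bounds, the global curvature calculation, the algebra of normalized weights and their resolvents, and the device of testing the score against an inverse-information direction. The closing covariance calculation also follows their outline.

Section 2 recalls the model and the estimators, Section 3 states the theorems, and Section 4 gives a summary. The Supplementary Material contains the complete proofs.

\paragraph{Notations.} The symbols $\|\cdot\|_2$ and $\|\cdot\|_\infty$ stand for the Euclidean and maximum norms of a vector and for the matrix norms they induce. For a matrix $\bm V$, the Frobenius norm is $\|\bm V\|_F$, with inner product $\langle\cdot,\cdot\rangle$. The largest absolute entry is $\|\bm V\|_{\max}$, and the largest Euclidean row norm is $\|\bm V\|_{2,\infty}$. Row $i$, written as a column, is $\bm v_i$ or $(\bm V)_i$. The matrix $\bm M_{\bm V}$ projects orthogonally onto the complement of the column space of $\bm V$. We put $x_+=\max(x,0)$ and $\expit(x)=1/(1+e^{-x})$, and $\logit$ is the inverse of $\expit$.

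\section{Probabilistic network-linked data model}

The data consist of a symmetric adjacency matrix $\bm A=(a_{ij})$ with zero diagonal, a fixed design $\bm X\in\mathbb R^{n\times p}$ and a response $\bm y\in\mathbb R^n$. The edges are independent, with probabilities
\[
 p_{ij}=\expit(\theta_{ij}),\qquad \theta_{ij}=\alpha_i+\alpha_j+\bm z_i^\top\bm z_j,\qquad i\ne j.
\]
The latent positions $\bm z_i\in\mathbb R^r$ are the rows of $\bm Z$, and the dimensions $p$ and $r\ge1$ do not change with $n$. Let $\bm P=(p_{ij})$ have zero diagonal, and let $\bm W=\bm W(\bm P)$ have entries $W_{ij}=p_{ij}/\sum_\ell p_{i\ell}$. The responses satisfy
\begin{equation}\label{eq:model}
 \bm y=\bm X\bm\beta+\bm Z\bm\eta+\gamma\bm W\bm y+\bm\epsilon ,
\end{equation}
where the errors have variance $\sigma^2=1/\tau$. The target is $\bm\zeta=(\bm\beta^\top,\bm\eta^\top,\gamma,\tau)^\top$. Stars mark true values, and $\bm Z^{*\top}\bm1_n=\bm0$.

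\subsection{Estimation procedure}

The network estimate $(\wh\alpha,\wh Z)$ is a local maximizer, chosen as a function of $\bm A$, of
\[
 L_A(\bm\alpha,\bm Z)=\sum_{i<j}\{a_{ij}\theta_{ij}-\log(1+e^{\theta_{ij}})\}.
\]
It determines $\wh P$ and $\wh W$. We call it \emph{aligned} if $\wh Z^\top\bm1_n=\bm0$ and $\bm O=\bm I_r$ minimizes $\|\wh Z\bm O-\bm Z^*\|_F$ over orthogonal matrices.

The response estimate is based on
\[
 L_y(\bm\zeta)=\frac1n\log\det(\bm I_n-\gamma\wh W)+\frac12\log\tau
 -\frac{\tau}{2n}\|(\bm I_n-\gamma\wh W)\bm y-\bm X\bm\beta-\wh Z\bm\eta\|_2^2 .
\]
Fix $\delta_\gamma\in(0,1)$ and put $\Gamma=[-1+\delta_\gamma,1-\delta_\gamma]$. Take a deterministic grid in $\Gamma$ that includes the endpoints and has gaps at most $1/n$. The estimate $\widehat\gamma$ maximizes over this grid the profile criterion
\begin{equation}\label{eq:profile}
 \frac1n\log\det(\bm I_n-\gamma\wh W)-\frac12\log\RSS(\gamma),\qquad
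 \RSS(\gamma)=\|\bm M_{(\bm X,\wh Z)}(\bm I_n-\gamma\wh W)\bm y\|_2^2 .
\end{equation}
Regressing $(\bm I_n-\widehat\gamma\wh W)\bm y$ on $(\bm X,\wh Z)$ gives $\wh\beta$, $\wh\eta$ and the residual vector $\wh\epsilon$. Finally, $\widehat\tau=n/\RSS(\widehat\gamma)$. This is Algorithm 2 of \citet{zhang2026}. Rotating $\wh Z$ only rotates $\wh\eta$, so alignment may be carried out before or after this step.

Their covariance estimator is $\wh V_n=\widehat{\mathsf J}^{-1}\wh\Xi\,\widehat{\mathsf J}^{-\top}$, where $\widehat{\mathsf J}=-\nabla^2L_y(\wh\zeta)$ and $\wh\Xi$ is defined as follows. Put $\wh S=\bm I_n-\widehat\gamma\wh W$ and $\wh\mu=\wh S^{-1}(\bm X\wh\beta+\wh Z\wh\eta)$. Center the empirical distribution of the residuals and rescale it to have variance $1/\widehat\tau$. Given the data, let $\bm e\in\mathbb R^n$ have independent coordinates with this distribution. Then $\wh\Xi$ is the conditional covariance of $\sqrt n\,\nabla L_y(\wh\zeta)$ when $\bm y$ is replaced by $\wh\mu+\wh S^{-1}\bm e$ and all fitted quantities are held fixed.

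Whenever one of these objects is undefined, it may be given an arbitrary value. The proofs show that this has probability tending to zero.

\section{Theory}

The five assumptions below are those of \citet{zhang2026}. Theorems~\ref{thm:network} and~\ref{thm:response} contain all the conclusions of their Theorems 1 and 2.

\subsection{Network recovery}

Let $\rho_n\in(0,1)$ be the average of $p_{ij}^*$ over $i<j$.

\begin{assumption}\label{as:network}
There are constants $R_Z>m_0>0$ and $c_Z>0$, and a deterministic sequence $b_n\ge\max(1,m_0)$, with
\[
 \max_i|\alpha_i^*-\tfrac12\logit\rho_n|\le b_n-m_0,\quad
 \|\bm Z^*\|_{2,\infty}\le R_Z-m_0,\quad
 \lambda_{\min}(\bm Z^{*\top}\bm Z^*)\ge c_Zn .
\]
\end{assumption}

Let $w_{-,n}$ and $w_{+,n}$ be the minimum and maximum of $\expit'=\expit(1-\expit)$ on the interval
$\mathcal I_n=\{x:|x-\logit\rho_n|\le2b_n+2+R_Z^2\}$. Set
\[
 s_n=nw_{-,n},\qquad K_n=\frac{w_{+,n}}{w_{-,n}},\qquad
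 \delta_{n,k}=\big\{K_n^{2k-1}+\sqrt n\,(K_n/s_n)^{k/2}\big\}\sqrt{K_n\log n/s_n}.
\]

\begin{assumption}\label{as:growth}
There is a fixed integer $k\ge1$ such that $K_n^2\delta_{n,k}^4s_n\to0$.
\end{assumption}

\begin{theorem}\label{thm:network}
Let Assumptions~\ref{as:network} and~\ref{as:growth} hold. With probability tending to one, $L_A$ has an aligned local maximizer whose errors $\Delta_i=\{(\widehat\alpha_i-\alpha_i^*)^2+\|\wh z_i-\bm z_i^*\|_2^2\}^{1/2}$ are all at most $s_n^{-1/4}$. Any such maximizer satisfies
\begin{equation}\label{eq:recovery}
 \max_i\Delta_i=O_p(\delta_{n,k}),\qquad \frac1n\sum_i\Delta_i^2=O_p(s_n^{-1}),
\end{equation}
and
\begin{equation}\label{eq:transfer}
\begin{aligned}
 \|\wh P-\bm P^*\|_{\max}&=O_p(K_ns_n\delta_{n,k}/n),&
 \|\wh P-\bm P^*\|_F&=O_p(K_ns_n^{1/2}),\\
 \|\bm M_{\wh Z}-\bm M_{\bm Z^*}\|_F&=O_p(s_n^{-1/2}),&
 \|\wh W-\bm W^*\|_F&=O_p(K_ns_n^{-1/2}).
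\end{aligned}
\end{equation}
\end{theorem}

Assumption~\ref{as:growth} implies $\delta_{n,k}=o(s_n^{-1/4})$. Hence the theorem covers every aligned local maximizer with uniform error $O_p(\delta_{n,k})$, including the one constructed by \citet{zhang2026}. The proof also shows that $K_n^{2k-1}$ can be replaced by $K_n^{k-1}$ in the uniform rate; see \eqref{eq:sup}.

\subsection{Response inference}

Put $\bm S^*=\bm I_n-\gamma^*\bm W^*$ and $\bm\mu^*=\bm S^{*-1}(\bm X\bm\beta^*+\bm Z^*\bm\eta^*)$. Let $\bm C_n=(\bm X,\bm Z^*,\bm W^*\bm\mu^*)$, with rows $\bm c_i$, and let $\bm G_n=\bm C_n^\top\bm C_n/n$.

\begin{assumption}\label{as:design}
For some positive constants $C_X$, $c_X$ and $\kappa_\gamma$, we have $\|\bm X\|_{2,\infty}\le C_X$ and
\[
 \lambda_{\min}\{(\bm X,\bm Z^*)^\top(\bm X,\bm Z^*)\}\ge c_Xn,\qquad
 \liminf_n n^{-1}\|\bm M_{(\bm X,\bm Z^*)}\bm W^*\bm\mu^*\|_2^2\ge\kappa_\gamma .
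\]
A fixed compact subset of $\mathbb R^{p+r}\times(-1+\delta_\gamma,1-\delta_\gamma)\times(0,\infty)$ contains $\bm\zeta^*$.
\end{assumption}

\begin{assumption}\label{as:errors}
The vector $\bm\epsilon$ is independent of $\bm A$. Its coordinates are independent with a common law, possibly depending on $n$, of mean zero and variance $\sigma^{*2}$. For a constant $C_\epsilon>0$, $\E\exp\{\epsilon_i^2/(C_\epsilon^2\sigma^{*2})\}\le2$.
\end{assumption}

Write $\mu_j=\E\epsilon_i^j$ for $j=3,4$, and $h_n=n^{-1}\bm1_n^\top(\bm I_n-\bm M_{\bm C_n})\bm1_n$.

\begin{assumption}\label{as:inference}
Both $\liminf_n(\mu_4-\sigma^{*4}-\mu_3^2h_n/\sigma^{*2})>0$ and $\sqrt nK_n^2/s_n\to0$ hold.
\end{assumption}

\begin{theorem}\label{thm:response}
Let Assumptions~\ref{as:network}--\ref{as:errors} hold, and compute $\wh\zeta$ from any maximizer in Theorem~\ref{thm:network}. Then
\begin{equation}\label{eq:linear}
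 \wh\zeta-\bm\zeta^*=\frac1n\sum_i
 \begin{pmatrix}\bm G_n^{-1}\bm c_i\epsilon_i\\-\tau^{*2}(\epsilon_i^2-\sigma^{*2})\end{pmatrix}
 +O_p(K_n^2/s_n),
\end{equation}
and in particular $\|\wh\zeta-\bm\zeta^*\|_2=O_p(n^{-1/2}+K_n^2/s_n)$. Under Assumption~\ref{as:inference} in addition,
\begin{equation}\label{eq:clt}
 \wh V_n^{-1/2}\sqrt n(\wh\zeta-\bm\zeta^*)\to_dN(\bm0,\bm I_{p+r+2}).
\end{equation}
\end{theorem}

The leading term in \eqref{eq:linear} is an average of independent vectors and does not involve $\bm A$. Network estimation, the log-determinant and the grid affect only the remainder.

\section{Summary}

The theory of \citet{zhang2026} follows from a nodewise first-order inequality, a bound on weighted averages of the network error, and a comparison with least squares. This route keeps the full range of sparsity and heterogeneity in their assumptions, as well as their grid search and covariance estimator. As in the original theorems, the network estimate is a local maximizer near the truth. We make no claim about whether a particular optimization algorithm finds it.

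\clearpage
\setcounter{equation}{0}
\renewcommand{\theequation}{A\arabic{equation}}
\begin{center}{\Large\bf Supplementary Material}\end{center}

Section I sets up the notation and records some standard facts. Section II proves the two theorems, using four lemmas that are proved in Section III.

\section*{Section I. Notation}

Assumptions~\ref{as:network} and~\ref{as:growth} are in force throughout, and $n$ is sufficiently large. Positive constants $c$ and $C$ depend only on the fixed quantities in the assumptions, including $k$. We abbreviate ``with probability tending to one'' to w.h.p.

\paragraph{Scales.} Drop the index $n$ from $K_n$, $s_n$ and $w_{\pm,n}$, and put
\[
 t=nw_+=Ks,\qquad \omega=s^{-1/4},\qquad \kappa=K^2/s .
\]
Since $\delta_{n,k}\ge K^{3/2}\sqrt{\log n/s}$, Assumption~\ref{as:growth} gives $K^8\log^2n=o(s)$. Also $K\ge1$ and $s\le n$. These facts and Assumption~\ref{as:growth} yield
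\begin{equation}\label{eq:scales}
 \delta_{n,k}=o(\omega),\qquad \sqrt t+t\omega=o(s),\qquad
 \omega\sqrt{\log n}\to0,\qquad K^2/n\le\kappa\le\omega .
\end{equation}

\paragraph{Network parameters.} We identify $(\bm\alpha,\bm Z)$ with its error $\bm H=(\bm\alpha-\bm\alpha^*,\bm Z-\bm Z^*)\in\mathbb R^{n\times(r+1)}$, and write $\Delta_i=\|\bm h_i\|_2$. Put $\bm B=(\bm1_n,\bm Z^*)$ and $\bm I_0=\diag(0,\bm I_r)$. The rows $\bm b_i$ are bounded, and $\lambda_{\min}(\bm B^\top\bm B)\ge c_0n$ with $c_0=\min(1,c_Z)$. The logits are
\begin{equation}\label{eq:logit}
 \theta_{ij}(\bm H)=\theta_{ij}^*+\dot\theta_{ij}[\bm H]+\bm h_i^\top\bm I_0\bm h_j,\qquad
 \dot\theta_{ij}[\bm H]=\bm h_i^\top\bm b_j+\bm h_j^\top\bm b_i .
\end{equation}
Let $\mathcal B=\{\bm H:\|\bm H\|_{2,\infty}\le\omega\}$, a product of $n$ balls. On $\mathcal B$ we have $|\theta_{ij}(\bm H)-\theta_{ij}^*|\le C(\Delta_i+\Delta_j)\le2$. Thus all logits lie in $\mathcal I_n$, and
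\begin{equation}\label{eq:prob}
 |p_{ij}(\bm H)-p_{ij}^*|\le Cw_+(\Delta_i+\Delta_j).
\end{equation}

\paragraph{Penalty and information.} For $\bm V=(\bm v_\alpha,\bm V_Z)\in\mathbb R^{n\times(r+1)}$, define the penalty and the penalized likelihood by
\[
 \mathcal G(\bm V)=\|\bm V_Z^\top\bm1_n\|_2^2+\|\bm Z^{*\top}\bm V_Z-\bm V_Z^\top\bm Z^*\|_F^2,\qquad
 \Lambda(\bm H)=L_A(\bm H)-\tfrac12w_-\mathcal G(\bm H).
\]
Let $w_{ij}^*=p_{ij}^*(1-p_{ij}^*)$, and let $\nabla_i$ be the gradient with respect to row $i$. The penalized information is the deterministic self-adjoint operator $\F$ given by
\begin{equation}\label{eq:F}
\begin{aligned}
 (\F\bm V)_i&=\sum_{j\ne i}w_{ij}^*\dot\theta_{ij}[\bm V]\bm b_j+\tfrac12w_-\nabla_i\mathcal G(\bm V),\\
 \langle\bm V,\F\bm V\rangle&=\sum_{i<j}w_{ij}^*\dot\theta_{ij}[\bm V]^2+w_-\mathcal G(\bm V).
\end{aligned}
\end{equation}

\paragraph{Network noise.} Put $\bm E=\bm A-\bm P^*$. For deterministic $\bm V$, the sum $\langle\bm V,\bm E\bm B\rangle=\sum_{i<j}E_{ij}\dot\theta_{ij}[\bm V]$ has independent centered terms, so
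\begin{equation}\label{eq:var}
 \E\langle\bm V,\bm E\bm B\rangle^2\le\langle\bm V,\F\bm V\rangle .
\end{equation}
We use the following result of \citet[Corollary 3.12 and Remark 3.13]{bandeira2016}. Suppose a symmetric $n\times n$ matrix has independent centered entries on and above the diagonal, bounded by one in absolute value, and that the variances in each row sum to at most $t$. Then for $x\ge0$ its operator norm exceeds $C_0\sqrt t+x$ with probability at most $n\exp(-x^2/C_0)$, where $C_0$ is universal. Since $t/\log n\to\infty$, w.h.p.
\begin{equation}\label{eq:noise}
 \|\bm E\|_2\le C\sqrt t,\qquad \|\bm E\|_\infty\le Ct,\qquad
 \|\bm E\bm B\|_{2,\infty}\le C\sqrt{t\log n}.
\end{equation}
The first bound is the quoted result with $x=\sqrt t$. The other two follow from Bernstein's inequality and a union bound, because $\E E_{ij}^2=w_{ij}^*\le w_+$ and $\E|E_{ij}|=2w_{ij}^*$.

\paragraph{Quadratic forms.} If $\bm e$ has independent, identically distributed centered coordinates with variance $v$ and fourth moment $m$, then for any deterministic square matrix $\bm Q$,
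\begin{equation}\label{eq:quad}
 \Var(\bm e^\top\bm Q\bm e)=(m-v^2)\sum_iQ_{ii}^2+v^2\sum_{i<j}(Q_{ij}+Q_{ji})^2\le2m\|\bm Q\|_F^2 .
\end{equation}

\section*{Section II. Proofs of the main theorems}

\noindent\textbf{Proof of Theorem~\ref{thm:network}.}
\emph{Alignment.} Given $(\bm\alpha,\bm Z)$ with mean latent position $\bar{\bm z}$, put
\[
 \bm z_i'=\bm z_i-\bar{\bm z},\qquad \alpha_i'=\alpha_i+\bm z_i^\top\bar{\bm z}-\|\bar{\bm z}\|_2^2/2 .
\]
Choose an orthogonal $\bm O$ minimizing $\|\bm Z'\bm O-\bm Z^*\|_F$, and let $\Pi(\bm H)$ be the error of the aligned pair $(\bm\alpha',\bm Z'\bm O)$. These operations preserve all logits. The first-order condition for $\bm O$ says that $\bm Z^{*\top}\bm Z'\bm O$ is symmetric, so $\mathcal G\{\Pi(\bm H)\}=0$. Moreover, $\|\bar{\bm z}\|_2\le\|\bm H\|_{2,\infty}$ and
\[
 \sqrt{c_Zn}\,\|\bm O-\bm I_r\|_F\le\|\bm Z^*\bm O-\bm Z^*\|_F\le2\|\bm Z'-\bm Z^*\|_F\le4\sqrt n\,\|\bm H\|_{2,\infty}.
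\]
Hence there is a constant $C_1\ge1$ such that, for $\bm H\in\mathcal B$,
\begin{equation}\label{eq:align}
 \Lambda\{\Pi(\bm H)\}=L_A\{\Pi(\bm H)\}=L_A(\bm H),\qquad
 \|\Pi(\bm H)\|_{2,\infty}\le C_1\|\bm H\|_{2,\infty}.
\end{equation}

\emph{Existence.} Let $\wt H$ maximize $\Lambda$ on the compact set $\mathcal B$. Multiplying one row by a number in $[0,1]$ keeps a matrix in $\mathcal B$. Therefore $\bm H=\wt H$ satisfies
\begin{equation}\label{eq:node}
 \bm h_i^\top\nabla_i\Lambda(\bm H)\ge0\qquad\text{for every }i .
\end{equation}
Lemma~\ref{lem:rates} gives $\|\wt H\|_{2,\infty}=O_p(\delta_{n,k})=o_p(\omega)$. So $\wh H=\Pi(\wt H)$ lies w.h.p.\ in the open set $\{\bm H:\|\bm H\|_{2,\infty}<\omega/C_1\}$. For each $\bm H$ in this set, $\Pi(\bm H)\in\mathcal B$ and
\[
 L_A(\bm H)=\Lambda\{\Pi(\bm H)\}\le\Lambda(\wt H)\le L_A(\wt H)=L_A(\wh H).
\]
Thus $\wh H$ is an aligned local maximizer. It is measurable because $\bm A$ takes finitely many values.

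\emph{Rates.} Now let $\wh H\in\mathcal B$ be any aligned local maximizer. Local maximality among centered parameters is equivalent to unrestricted local maximality, since centering is continuous, preserves $L_A$ and fixes centered parameters. Thus $\nabla L_A(\wh H)=\bm0$. The nonnegative function $\mathcal G$ vanishes at $\wh H$, so
\begin{equation}\label{eq:stationary}
 \nabla\Lambda(\wh H)=\bm0 .
\end{equation}
In particular \eqref{eq:node} holds, and Lemma~\ref{lem:rates} proves \eqref{eq:recovery}.

The two bounds for $\wh P$ follow from \eqref{eq:prob} and $w_+=Ks/n$. The bound for $\wh W$ follows from Lemma~\ref{lem:weights}. Finally, $\|\wh Z-\bm Z^*\|_F\le\omega\sqrt n$, so $\wh Z$ has rank $r$. The two projectors have equal rank and $\bm M_{\wh Z}\bm Z^*=\bm M_{\wh Z}(\bm Z^*-\wh Z)$, whence
\[
 \|\bm M_{\wh Z}-\bm M_{\bm Z^*}\|_F^2
 =2\|\bm M_{\wh Z}\bm Z^*(\bm Z^{*\top}\bm Z^*)^{-1/2}\|_F^2
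 \le\frac{2\|\wh H\|_F^2}{c_Zn}=O_p(s^{-1}).
\]
This completes \eqref{eq:transfer}.\hfill$\blacksquare$

\bigskip
\noindent\textbf{Proof of Theorem~\ref{thm:response}.}
Write $\bm\phi=(\bm\beta^\top,\bm\eta^\top,\gamma)^\top$, $\Delta\bm Z=\wh Z-\bm Z^*$, $\Delta\bm W=\wh W-\bm W^*$ and $\bm Q^*=\bm W^*\bm S^{*-1}$. By Lemma~\ref{lem:weights}, the entries of $\bm\mu^*$ and $\bm C_n$ are bounded. Assumption~\ref{as:design} and the Schur complement formula give $\det\bm G_n\ge c_X^{p+r}\kappa_\gamma/2$. Hence the eigenvalues of $\bm G_n$ lie in $[c,C]$. By Assumption~\ref{as:errors}, every fixed moment of $\epsilon_i$ is bounded and $\|\bm\epsilon\|_\infty=O_p(\sqrt{\log n})$.

\emph{Step 1: cross products.} Define three $n\times(p+r+1)$ matrices,
\[
 \bm T=(\bm X,\wh Z,\wh W\bm y),\qquad
 \bm N=(\bm0,\bm0,\bm Q^*\bm\epsilon),\qquad
 \bm D=(\bm0,\Delta\bm Z,\Delta\bm W\bm y).
\]
Since $\bm y=\bm\mu^*+\bm S^{*-1}\bm\epsilon$, model \eqref{eq:model} becomes
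\[
 \bm y=\bm T\bm\phi^*+\bm u,\qquad \bm T=\bm C_n+\bm N+\bm D,\qquad \bm u=\bm\epsilon-\bm D\bm\phi^* .
\]
We claim that
\begin{equation}\label{eq:cross}
 \|\bm N\|_F^2+\|\bm N^\top\bm\epsilon\|_2+\|\bm D\|_F^2+\|\bm D^\top\bm\epsilon\|_2+\|\bm C_n^\top\bm D\|_F=O_p(n\kappa).
\end{equation}
Lemma~\ref{lem:weights} gives $|\tr\bm Q^*|+\|\bm Q^*\|_F\le CK$. Together with \eqref{eq:quad}, this shows that the two terms involving $\bm N$ are $O_p(K^2)$, and $K^2\le n\kappa$.

For the other terms, first replace $\bm D$ by $\bm D_0=(\bm0,\Delta\bm Z,\Delta\bm W\bm\mu^*)$, which is a function of $\bm A$. Theorem~\ref{thm:network} gives $\|\bm D_0\|_F^2=O_p(n\kappa)$, and Lemma~\ref{lem:averages} gives $\|\bm C_n^\top\bm D_0\|_F=O_p(n\kappa)$. By independence and Lemma~\ref{lem:weights},
\begin{align*}
 \E(\|\bm D_0^\top\bm\epsilon\|_2^2\mid\bm A)&=\sigma^{*2}\|\bm D_0\|_F^2=O_p(n\kappa),\\
 \E(\|\bm D-\bm D_0\|_F^2\mid\bm A)&=\sigma^{*2}\|\Delta\bm W\bm S^{*-1}\|_F^2=O_p(K^4/s)=O_p(n\kappa^2).
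\end{align*}
As $n\kappa\ge1$, the conditional Markov inequality yields $\|\bm D_0^\top\bm\epsilon\|_2=O_p(n\kappa)$ and $\|\bm D-\bm D_0\|_F=O_p(\sqrt n\,\kappa)$. The Cauchy--Schwarz inequality now gives \eqref{eq:cross}. Expanding the products, and using $\|\bm N^\top\bm D\|_F\le\|\bm N\|_F\|\bm D\|_F$, we obtain
\begin{equation}\label{eq:gram}
 \frac{\bm T^\top\bm T}n=\bm G_n+O_p(\sqrt\kappa),\quad
 \frac{\bm T^\top\bm u}n=\frac{\bm C_n^\top\bm\epsilon}n+O_p(\kappa),\quad
 \frac{\|\bm u\|_2^2}n=\frac{\|\bm\epsilon\|_2^2}n+O_p(\kappa).
\end{equation}

\emph{Step 2: least squares.} Let $\wt\phi$ be the least squares coefficient of $\bm y$ on $\bm T$, with last coordinate $\widetilde\gamma$. We have $\bm C_n^\top\bm\epsilon/n=O_p(n^{-1/2})$ and $n^{-1/2}\le\sqrt\kappa$. Thus \eqref{eq:gram} gives
\begin{equation}\label{eq:ols}
\begin{aligned}
 \wt\phi-\bm\phi^*&=(\bm T^\top\bm T)^{-1}\bm T^\top\bm u=\bm G_n^{-1}\bm C_n^\top\bm\epsilon/n+O_p(\kappa),\\
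 \RSS(\widetilde\gamma)&=\|\bm u\|_2^2-\|\bm T(\wt\phi-\bm\phi^*)\|_2^2=\|\bm\epsilon\|_2^2+O_p(n\kappa).
\end{aligned}
\end{equation}

\emph{Step 3: the grid maximizer.} The quadratic function $\RSS$ is minimized at $\widetilde\gamma$, so
\[
 \RSS(\gamma)=\RSS(\widetilde\gamma)\{1+q(\gamma-\widetilde\gamma)^2\},\qquad
 q=\|\bm M_{(\bm X,\wh Z)}\wh W\bm y\|_2^2/\RSS(\widetilde\gamma).
\]
The numerator of $q$ is a Schur complement in $\bm T^\top\bm T$, and so lies between its extreme eigenvalues. By \eqref{eq:gram} and \eqref{eq:ols}, w.h.p.\ $\bm T$ has full column rank, $\RSS(\widetilde\gamma)\ge cn$, $q\in[c,C]$ and $\widetilde\gamma\in\Gamma$. In particular $\wh\zeta$ is well defined.

The derivative of $\log\det(\bm I_n-\gamma\wh W)$ is $-\tr\{\wh W(\bm I_n-\gamma\wh W)^{-1}\}$. By Lemma~\ref{lem:weights}, its absolute value is at most $CK$ on $\Gamma$. Put $d=|\widehat\gamma-\widetilde\gamma|\le2$. Comparing \eqref{eq:profile} at $\widehat\gamma$ and at a grid point within $1/n$ of $\widetilde\gamma$ gives
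\[
 cd^2\le\tfrac12\log(1+qd^2)\le\frac{q}{2n^2}+\frac{CK}n\Big(d+\frac1n\Big).
\]
Hence $d\le CK/n$ w.h.p. By Pythagoras' theorem,
\[
 \|\bm T(\wh\phi-\wt\phi)\|_2^2=\RSS(\widehat\gamma)-\RSS(\widetilde\gamma)=O_p(K^2/n).
\]
It follows that $\wh\phi-\wt\phi=O_p(K/n)=O_p(\kappa)$ and $1/\widehat\tau=\|\bm\epsilon\|_2^2/n+O_p(\kappa)$. Since $\|\bm\epsilon\|_2^2/n-\sigma^{*2}=O_p(n^{-1/2})$, taking reciprocals gives
\[
 \widehat\tau-\tau^*=-\tau^{*2}(\|\bm\epsilon\|_2^2/n-\sigma^{*2})+O_p(\kappa).
\]
With \eqref{eq:ols}, this proves \eqref{eq:linear} and the stated rate.

\emph{Step 4: the normal limit.} Impose Assumption~\ref{as:inference}. After multiplication by $\sqrt n$, the leading term of \eqref{eq:linear} has covariance $\bm V_0=\mathsf J_0^{-1}\bm\Xi_0\mathsf J_0^{-1}$, where $\bar{\bm c}=\bm C_n^\top\bm1_n/n$ and
\[
 \mathsf J_0=\begin{pmatrix}\tau^*\bm G_n&\bm0\\\bm0&1/(2\tau^{*2})\end{pmatrix},\qquad
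 \bm\Xi_0=\begin{pmatrix}\tau^*\bm G_n&-\tau^*\mu_3\bar{\bm c}/2\\-\tau^*\mu_3\bar{\bm c}^\top/2&(\mu_4-\sigma^{*4})/4\end{pmatrix}.
\]
Because $\bar{\bm c}^\top\bm G_n^{-1}\bar{\bm c}=h_n$, the Schur complement of $\tau^*\bm G_n$ in $\bm\Xi_0$ equals $(\mu_4-\sigma^{*4}-\mu_3^2h_n/\sigma^{*2})/4\ge c$. The entries of $\bm\Xi_0$ are bounded, so the eigenvalues of $\bm\Xi_0$ and $\bm V_0$ lie in $[c,C]$. The summands in \eqref{eq:linear} are independent and centered, with bounded third absolute moments, and $\sqrt n\,\kappa\to0$. Lyapunov's theorem and the Cram\'er--Wold device give \eqref{eq:clt} with $\bm V_0$ in place of $\wh V_n$.

\emph{Step 5: the covariance estimator.} It suffices to show that $\widehat{\mathsf J}-\mathsf J_0=o_p(1)$ and $\wh\Xi-\bm\Xi_0=o_p(1)$. Indeed, the eigenvalue bounds then imply that $\wh V_n$ is positive definite w.h.p.\ and that $\wh V_n^{-1/2}\bm V_0^{1/2}\to_p\bm I$.

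Let $\wh Q=\wh W\wh S^{-1}$, and let $\bm\iota$ be the last coordinate vector of $\mathbb R^{p+r+1}$. Differentiating $L_y$ twice gives
\[
 \widehat{\mathsf J}=\frac1n\begin{pmatrix}\widehat\tau\,\bm T^\top\bm T+\tr(\wh Q^2)\bm\iota\bm\iota^\top&-\bm T^\top\wh\epsilon\\-\wh\epsilon^\top\bm T&n/(2\widehat\tau^2)\end{pmatrix}.
\]
Here $|\tr(\wh Q^2)|\le\|\wh Q\|_F^2\le CK^2=o(n)$ w.h.p., and $\bm T^\top\wh\epsilon=\bm T^\top\bm T(\wt\phi-\wh\phi)=o_p(n)$. So $\widehat{\mathsf J}-\mathsf J_0=o_p(1)$ by \eqref{eq:gram}.

Put $\wh C=(\bm X,\wh Z,\wh W\wh\mu)$. Up to a term not involving $\bm e$, the scaled score that defines $\wh\Xi$ is
\[
 \frac1{\sqrt n}\begin{pmatrix}\widehat\tau\,\wh C^\top\bm e\\-\|\bm e\|_2^2/2\end{pmatrix}
 +\frac{\widehat\tau\,\bm e^\top\wh Q\bm e}{\sqrt n}\begin{pmatrix}\bm\iota\\0\end{pmatrix}.
\]
Let $\widehat\mu_3$ and $\widehat\mu_4$ be the conditional third and fourth moments of $e_i$. The covariance of the first term is $\bm\Xi_0$ with $(\bm C_n,\tau^*,\sigma^{*2},\mu_3,\mu_4)$ replaced by $(\wh C,\widehat\tau,1/\widehat\tau,\widehat\mu_3,\widehat\mu_4)$. By \eqref{eq:quad}, the second term has variance at most $C\widehat\tau^2\widehat\mu_4K^2/n$. By the Cauchy--Schwarz inequality for the cross covariance, we need only show that $\|\wh C-\bm C_n\|_{\max}$, $\widehat\mu_3-\mu_3$ and $\widehat\mu_4-\mu_4$ are $o_p(1)$.

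The quantities $\|\Delta\bm Z\|_{2,\infty}$, $\|\Delta\bm W\|_\infty$ and $\|\wh\phi-\bm\phi^*\|_2$ are all $O_p(\omega)$, and $\|\wh S^{-1}\|_\infty\le C$. Thus the identity
\[
 \wh\mu-\bm\mu^*=\wh S^{-1}\{\bm X(\wh\beta-\bm\beta^*)+\wh Z\wh\eta-\bm Z^*\bm\eta^*+(\widehat\gamma\wh W-\gamma^*\bm W^*)\bm\mu^*\}
\]
gives $\|\wh\mu-\bm\mu^*\|_\infty=O_p(\omega)$, and hence $\|\wh C-\bm C_n\|_{\max}=O_p(\omega)$. Next, $\|\bm y\|_\infty\le C(1+\|\bm\epsilon\|_\infty)=O_p(\sqrt{\log n})$. By \eqref{eq:scales},
\[
 \|\wh\epsilon-\bm\epsilon\|_\infty=\|\bm D\bm\phi^*+\bm T(\wh\phi-\bm\phi^*)\|_\infty=O_p(\omega\sqrt{\log n})=o_p(1).
\]
The first four empirical moments of $\wh\epsilon$ therefore differ by $o_p(1)$ from those of $\bm\epsilon$. By Chebyshev's inequality, these in turn differ by $o_p(1)$ from the population moments. The law of $e_i$ is obtained from the residuals by a shift of size $o_p(1)$ and a scaling by $1+o_p(1)$. Hence $\widehat\mu_j-\mu_j=o_p(1)$ for $j=3,4$, which proves \eqref{eq:clt}.\hfill$\blacksquare$

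\section*{Section III. Auxiliary lemmas and proofs}

\begin{lemma}\label{lem:information}
For every $\bm V\in\mathbb R^{n\times(r+1)}$ and every $i$,
\begin{align}
 \langle\bm V,\F\bm V\rangle&\ge cs\|\bm V\|_F^2,\label{eq:global}\\
 \bm v_i^\top(\F\bm V)_i&\ge cs\|\bm v_i\|_2^2-Cw_+\|\bm V\|_F^2 .\label{eq:row}
\end{align}
For every $\bm H\in\mathcal B$,
\begin{equation}\label{eq:score}
 \nabla\Lambda(\bm H)=\bm E\bm B+\bm E\bm H\bm I_0-\F\bm H+\bm R,\qquad
 \|\bm r_i\|_2\le C(t\Delta_i^2+w_+\|\bm H\|_F^2).
\end{equation}
In particular, $\sum_i\|\bm r_i\|_2\le Ct\|\bm H\|_F^2$.
\end{lemma}

\noindent\textbf{Proof of Lemma~\ref{lem:information}.}
The numbers $\dot\theta_{ij}[\bm V]$ are the entries of $\bm V\bm B^\top+\bm B\bm V^\top$, and
\[
 \|\bm V\bm B^\top+\bm B\bm V^\top\|_F^2=2\|\bm V\bm B^\top\|_F^2+2\tr\{(\bm B^\top\bm V)^2\}.
\]
We have $\|\bm V\bm B^\top\|_F^2\ge c_0n\|\bm V\|_F^2$. With $\bm Y=\bm Z^{*\top}\bm V_Z$, block multiplication gives
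\begin{align*}
 \tr\{(\bm B^\top\bm V)^2\}
 &=(\bm1_n^\top\bm v_\alpha)^2+2\,\bm1_n^\top\bm V_Z\bm Z^{*\top}\bm v_\alpha+\|\bm Y\|_F^2-\tfrac12\|\bm Y-\bm Y^\top\|_F^2\\
 &\ge-C\sqrt{n\mathcal G(\bm V)}\,\|\bm V\|_F-\mathcal G(\bm V)
 \ge-\tfrac12c_0n\|\bm V\|_F^2-C\mathcal G(\bm V).
\end{align*}
The squared diagonal entries sum to at most $C\|\bm V\|_F^2$. Hence $\sum_{i<j}\dot\theta_{ij}[\bm V]^2+\mathcal G(\bm V)\ge cn\|\bm V\|_F^2$. Since $w_{ij}^*\ge w_-$, this proves \eqref{eq:global}.

For \eqref{eq:row}, apply $x(x+x')\ge(x^2-x'^2)/2$ with $x=\bm v_i^\top\bm b_j$ and $x'=\bm v_j^\top\bm b_i$:
\[
 \sum_{j\ne i}w_{ij}^*\dot\theta_{ij}[\bm V]\,\bm v_i^\top\bm b_j
 \ge\frac{w_-}2\sum_{j\ne i}(\bm v_i^\top\bm b_j)^2-\frac{w_+}2\sum_{j\ne i}(\bm v_j^\top\bm b_i)^2
 \ge cs\|\bm v_i\|_2^2-Cw_+\|\bm V\|_F^2 .
\]
The latent part of $\nabla_i\mathcal G(\bm V)$ is $2\bm V_Z^\top\bm1_n+4(\bm Y^\top-\bm Y)\bm z_i^*$, whose norm is at most $C\sqrt n\|\bm V\|_F$, and its first coordinate is zero. So the penalty contributes at most $C\sqrt s\|\bm v_i\|_2\cdot\sqrt{w_-}\|\bm V\|_F$ in absolute value. Young's inequality absorbs this into the two terms of \eqref{eq:row}.

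Finally, \eqref{eq:logit} gives $\nabla L_A(\bm H)=\{\bm A-\bm P(\bm H)\}(\bm B+\bm H\bm I_0)$. Thus the identity in \eqref{eq:score} holds with
\[
 \bm r_i=-\sum_{j\ne i}\Big[\{p_{ij}(\bm H)-p_{ij}^*-w_{ij}^*\dot\theta_{ij}[\bm H]\}\bm b_j+\{p_{ij}(\bm H)-p_{ij}^*\}\bm I_0\bm h_j\Big].
\]
On $\mathcal I_n$ we have $|\expit''|\le\expit'\le w_+$. Taylor's theorem, \eqref{eq:logit} and \eqref{eq:prob} bound the norm of the $j$th summand by $Cw_+(\Delta_i^2+\Delta_j^2)$. Summing over $j$, and then over $i$, finishes the proof.\hfill$\blacksquare$

\begin{lemma}\label{lem:rates}
There is a nonnegative random variable $\chi$ with $\E\chi^2\le r+1$ such that, on the event \eqref{eq:noise}, every $\bm H\in\mathcal B$ satisfying \eqref{eq:node} obeys
\[
 \|\bm H\|_F\le C\chi\sqrt{n/s},\qquad \|\bm H\|_{2,\infty}\le C(1+\chi)\delta_{n,k}.
\]
\end{lemma}

\noindent\textbf{Proof of Lemma~\ref{lem:rates}.}
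Take $\chi=n^{-1/2}\|\F^{-1/2}(\bm E\bm B)\|_F$. By \eqref{eq:var}, each of the $n(r+1)$ entries of $\F^{-1/2}(\bm E\bm B)$ has second moment at most one. By \eqref{eq:score}, condition \eqref{eq:node} reads
\begin{equation}\label{eq:basic}
 \bm h_i^\top(\F\bm H)_i\le\bm h_i^\top(\bm E\bm B+\bm E\bm H\bm I_0+\bm R)_i .
\end{equation}

\emph{All nodes together.} Summing \eqref{eq:basic} over $i$ gives
\[
 \langle\bm H,\F\bm H\rangle\le\chi\sqrt n\,\langle\bm H,\F\bm H\rangle^{1/2}+C(\sqrt t+t\omega)\|\bm H\|_F^2 .
\]
By \eqref{eq:scales} and \eqref{eq:global}, the last term is at most half of the left side. Hence $cs\|\bm H\|_F^2\le\langle\bm H,\F\bm H\rangle\le4n\chi^2$, which is the first bound.

\emph{One node at a time.} Apply \eqref{eq:row} to the left side of \eqref{eq:basic}. On the right side, $|\bm h_i^\top\bm r_i|\le C\omega(t\Delta_i^2+w_+\|\bm H\|_F^2)$, and $t\omega=o(s)$. Therefore
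\[
 cs\Delta_i^2\le\Delta_i\{\|(\bm E\bm B)_i\|_2+\|(\bm E\bm H)_i\|_2\}+Cw_+\|\bm H\|_F^2 .
\]
Solve this quadratic inequality, and use \eqref{eq:noise}, $w_+/s=K/n$ and the first bound. The result is
\begin{equation}\label{eq:self}
 \Delta_i\le a+\frac Cs\|(\bm E\bm H)_i\|_2,\qquad a=C(1+\chi)\sqrt{K\log n/s}.
\end{equation}

\emph{Truncation.} For $\lambda\ge0$, let $\varphi(\lambda)=\{\sum_i(\Delta_i-\lambda)_+^2\}^{1/2}$. Write $\bm H=\bm H'+\bm H''$, where $\bm h_i'$ is the projection of $\bm h_i$ onto the ball of radius $\lambda$ about the origin. Then $\|\bm E\bm H'\|_{2,\infty}\le\|\bm E\|_\infty\lambda\le Ct\lambda$ and $\|\bm H''\|_F=\varphi(\lambda)$. Thus \eqref{eq:self} gives, for a constant $C_2$,
\[
 (\Delta_i-a-C_2K\lambda)_+\le\frac Cs\|(\bm E\bm H'')_i\|_2 .
\]
Squaring, summing over $i$ and using $\|\bm E\|_2\le C\sqrt t$, we find
\[
 \varphi(a+C_2K\lambda)\le C\sqrt{K/s}\;\varphi(\lambda).
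\]
Apply this $k$ times, with $\lambda_0=0$ and $\lambda_{j+1}=a+C_2K\lambda_j$. Since $\varphi(0)=\|\bm H\|_F$,
\begin{equation}\label{eq:sup}
 \|\bm H\|_{2,\infty}\le\lambda_k+\varphi(\lambda_k)
 \le C(1+\chi)\Big\{K^{k-1}\sqrt{K\log n/s}+(K/s)^{k/2}\sqrt{n/s}\Big\}.
\end{equation}
The expression in braces is at most $\delta_{n,k}$.\hfill$\blacksquare$

\begin{lemma}\label{lem:weights}
Let $\bm W$ be the weight matrix at some $\bm H\in\mathcal B$. For $\gamma\in\Gamma$, put $\bm S=\bm I_n-\gamma\bm W$ and $\bm Q=\bm W\bm S^{-1}$. Then
\begin{gather}
 \|\bm W\|_{\max}\le CK/n,\qquad \|\bm S^{-1}\|_\infty\le C,\qquad
 |\tr\bm Q|+\|\bm Q\|_F+\|\bm S^{-1}\|_2\le CK,\label{eq:resolvent}\\
 \|\bm W-\bm W^*\|_\infty\le C\omega,\qquad
 \|\bm W-\bm W^*\|_F\le CK\|\bm H\|_F/\sqrt n .\label{eq:Wdiff}
\end{gather}
\end{lemma}

\noindent\textbf{Proof of Lemma~\ref{lem:weights}.}
Let $x'\le x$ be two edge probabilities at $\bm H$. If $x'\ge1/2$, then $x/x'\le2$. Otherwise $x''=\min(x,1/2)$ lies between them, so $x\le4x''(1-x'')\le4w_+$, while $x'\ge w_-$. In both cases $x/x'\le4K$, which bounds $\|\bm W\|_{\max}$. Since $\bm W$ is row stochastic, $\|\bm W^j\|_\infty=1$ and $\|\bm W^j\|_{\max}\le\|\bm W\|_{\max}$ for $j\ge1$. The geometric series for $\bm S^{-1}$ then gives $\|\bm S^{-1}\|_\infty\le1/\delta_\gamma$ and $\|\bm Q\|_{\max}\le CK/n$. With $\bm S^{-1}=\bm I_n+\gamma\bm Q$, this proves \eqref{eq:resolvent}.

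For $i\ne j$, let $g_{ij}=p_{ij}(\bm H)/p_{ij}^*-1$, and set $g_{ii}=0$. The function $\log\expit$ has derivative $1-\expit$ and a bounded second derivative. So \eqref{eq:logit} gives, uniformly in $i\ne j$,
\begin{equation}\label{eq:relative}
 g_{ij}=(1-p_{ij}^*)\dot\theta_{ij}[\bm H]+O\{(\Delta_i+\Delta_j)^2\},\qquad |g_{ij}|\le C(\Delta_i+\Delta_j).
\end{equation}
Put $\bar g_i=\sum_jW_{ij}^*g_{ij}$ and $m_i=\{\sum_jW_{ij}^*(\Delta_i+\Delta_j)^2\}^{1/2}$. Then $|\bar g_i|\le Cm_i\le C\omega=o(1)$, and
\begin{equation}\label{eq:Widentity}
 W_{ij}-W_{ij}^*=\frac{W_{ij}^*(g_{ij}-\bar g_i)}{1+\bar g_i},\qquad \sum_im_i^2\le CK\|\bm H\|_F^2 .
\end{equation}
Row $i$ of $\bm W-\bm W^*$ therefore has absolute sum at most $Cm_i$ and sum of squares at most $CKm_i^2/n$. This proves \eqref{eq:Wdiff}.\hfill$\blacksquare$

\begin{lemma}\label{lem:averages}
Let $\wh H$ be a maximizer as in Theorem~\ref{thm:network}, and let $\bm f,\bm f'\in\mathbb R^n$ be deterministic vectors with uniformly bounded entries. Then
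\[
 n^{-1}\|(\wh Z-\bm Z^*)^\top\bm f\|_2+n^{-1}|\bm f^\top(\wh W-\bm W^*)\bm f'|=O_p(\kappa).
\]
\end{lemma}

\noindent\textbf{Proof of Lemma~\ref{lem:averages}.}
We first show that $\langle\bm U,\wh H\rangle=O_p(\kappa)$ for every deterministic $\bm U\in\mathbb R^{n\times(r+1)}$ with
\begin{equation}\label{eq:U}
 \|\bm U\|_{2,\infty}\le CK/n,\qquad \sum_i\|\bm u_i\|_2\le C .
\end{equation}
Let $\bm V=\F^{-1}\bm U$. The two conditions give $\|\bm U\|_F^2\le CK/n$, so $\|\bm V\|_F\le Cs^{-1}\sqrt{K/n}$ by \eqref{eq:global}. Solving the quadratic inequality \eqref{eq:row} then gives
\[
 \|\bm v_i\|_2\le C\|\bm u_i\|_2/s+C\sqrt{K/n}\,\|\bm V\|_F\le CK/(ns).
\]
By \eqref{eq:stationary} and \eqref{eq:score}, w.h.p.
\[
 \langle\bm U,\wh H\rangle=\langle\bm V,\F\wh H\rangle
 =\langle\bm V,\bm E\bm B\rangle+\langle\bm V,\bm E\wh H\bm I_0\rangle+\langle\bm V,\bm R\rangle .
\]
Using \eqref{eq:var}, \eqref{eq:noise} and $\|\wh H\|_F^2=O_p(n/s)$, we bound the three terms by
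\begin{align*}
 \E\langle\bm V,\bm E\bm B\rangle^2&\le\langle\bm V,\bm U\rangle\le CK/(ns)\le C\kappa^2,\\
 |\langle\bm V,\bm E\wh H\bm I_0\rangle|&\le\|\bm V\|_F\|\bm E\|_2\|\wh H\|_F=O_p(K/s),\\
 |\langle\bm V,\bm R\rangle|&\le\|\bm V\|_{2,\infty}\sum_i\|\bm r_i\|_2\le\frac{CKt}{ns}\|\wh H\|_F^2=O_p(K^2/s).
\end{align*}
Hence $\langle\bm U,\wh H\rangle=O_p(\kappa)$.

Each coordinate of $n^{-1}(\wh Z-\bm Z^*)^\top\bm f$ has this form with $\|\bm u_i\|_2\le C/n$, so it is $O_p(\kappa)$. For the weights, \eqref{eq:Widentity} at $\wh H$ gives
\[
 \{(\wh W-\bm W^*)\bm f'\}_i=\frac1{1+\bar g_i}\sum_jW_{ij}^*g_{ij}\{f_j'-(\bm W^*\bm f')_i\}.
\]
Both the sum and $\bar g_i$ are $O(m_i)$. Dropping the denominator and replacing $g_{ij}$ by its linear term in \eqref{eq:relative} therefore changes the right side by $O(m_i^2)$. Define the bounded deterministic numbers $\xi_{ij}=f_i(1-p_{ij}^*)\{f_j'-(\bm W^*\bm f')_i\}$. Multiplying by $f_i/n$ and summing over $i$, we get
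\[
 \frac1n\bm f^\top(\wh W-\bm W^*)\bm f'=\langle\bm U,\wh H\rangle+O\Big(\frac Kn\|\wh H\|_F^2\Big),\qquad
 \bm u_i=\frac1n\sum_j(W_{ij}^*\xi_{ij}+W_{ji}^*\xi_{ji})\bm b_j .
\]
The entries of $\bm W^*$ lie in $[0,CK/n]$ and sum to $n$, so this $\bm U$ satisfies \eqref{eq:U}. The remainder is $O_p(K/s)=O_p(\kappa)$.\hfill$\blacksquare$

\begin{thebibliography}{99}

\bibitem[Bandeira and van Handel(2016)]{bandeira2016}
Bandeira, A. S. and van Handel, R. (2016). Sharp nonasymptotic bounds on the norm of random matrices with independent entries. \emph{Annals of Probability}, 44:2479--2506.

\bibitem[Cui and Xu(2026)]{cui2026}
Cui, C. and Xu, G. (2026). Convexity in disguise: A theoretical framework for nonconvex low-rank matrix estimation. arXiv:2605.05446.

\bibitem[De Giorgi(1957)]{degiorgi1957}
De Giorgi, E. (1957). Sulla differenziabilit\`a e l'analiticit\`a delle estremali degli integrali multipli regolari. \emph{Memorie della Accademia delle Scienze di Torino}, Series 3, 3:25--43.

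\bibitem[Hayes and Levin(2026)]{hayes2026}
Hayes, A. and Levin, K. (2026). Estimating peer effects in noisy, low-rank networks via network smoothing. arXiv:2605.03204.

\bibitem[Hoff et al.(2002)]{hoff2002}
Hoff, P. D., Raftery, A. E. and Handcock, M. S. (2002). Latent space approaches to social network analysis. \emph{Journal of the American Statistical Association}, 97:1090--1098.

\bibitem[Huang and Gu(2026)]{huang2026}
Huang, C. and Gu, Y. (2026). From good starts to optimal inference: Generalized latent factor models with missing data. arXiv:2609.11740.

\bibitem[Le and Li(2022)]{le2022}
Le, C. M. and Li, T. (2022). Linear regression and its inference on noisy network-linked data. \emph{Journal of the Royal Statistical Society, Series B}, 84:1851--1885.

\bibitem[Lee(2002)]{lee2002}
Lee, L.-F. (2002). Consistency and efficiency of least squares estimation for mixed regressive, spatial autoregressive models. \emph{Econometric Theory}, 18:252--277.

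\bibitem[Lee(2004)]{lee2004}
Lee, L.-F. (2004). Asymptotic distributions of quasi-maximum likelihood estimators for spatial autoregressive models. \emph{Econometrica}, 72:1899--1925.

\bibitem[Li et al.(2023)]{li2023}
Li, J., Wu, S., Cui, C., Xu, G. and Zhu, J. (2023). Statistical inference on latent space models for network data. arXiv:2312.06605.

\bibitem[Li et al.(2019)]{li2019}
Li, T., Levina, E. and Zhu, J. (2019). Prediction models for network-linked data. \emph{Annals of Applied Statistics}, 13:132--164.

\bibitem[Ma et al.(2020)]{ma2020}
Ma, Z., Ma, Z. and Yuan, H. (2020). Universal latent space model fitting for large networks with edge covariates. \emph{Journal of Machine Learning Research}, 21(4):1--67.

\bibitem[Stampacchia(1965)]{stampacchia1965}
Stampacchia, G. (1965). Le probl\`eme de Dirichlet pour les \'equations elliptiques du second ordre \`a coefficients discontinus. \emph{Annales de l'Institut Fourier}, 15:189--257.

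\bibitem[Tian et al.(2026)]{tian2026}
Tian, Y., Sun, J. and He, Y. (2026). Bridging theory and practice: Statistical inference for latent space models of networks. arXiv:2605.08677.

\bibitem[Wang(2022)]{wang2022}
Wang, F. (2022). Maximum likelihood estimation and inference for high dimensional generalized factor models with application to factor-augmented regressions. \emph{Journal of Econometrics}, 229:180--200.

\bibitem[Zhang et al.(2026)]{zhang2026}
Zhang, J., Ye, S. and Huang, D. (2026). Linear regression with probabilistic networks for network-linked data. arXiv:2610.18937.

\end{thebibliography}

\end{document}
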